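# Beyond TD-SVRG: Accelerated Regularized Policy Evaluation with Trajectory Triangulation

Claude

*Autonomous unpublished manuscript*

## Abstract

On a trajectory of $N$ transitions with $d$ features, TD-SVRG finds the temporal difference (TD) fixed point to relative accuracy $\epsilon$ in $\mathcal O((N+1/\lambda)\log(1/\epsilon))$ vector operations, where $\lambda$ is the smallest eigenvalue of the symmetrized TD matrix. We show that the term $1/\lambda$ is unavoidable for span methods that sample single transitions uniformly. We then go below it by sampling triangles of states that may be far apart in time. A first algorithm needs $\mathcal O((N+\sqrt{N/\lambda})\log(1/\epsilon))$ operations. Our main result is a second algorithm that needs $\tilde{\mathcal O}((N+\sqrt{d/\lambda})\log(1/\epsilon))$ operations and $\tilde{\mathcal O}(d)$ words of working memory. Both bounds are uniform in the discount factor. Both also hold for the nonlinear fixed points obtained by adding a convex regularizer or constraint, such as Lasso-TD. For unbalanced trajectories, the extra term $1/(N\lambda^2)$ of TD-SVRG is replaced by a squared logarithmic factor.

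## 1 Introduction

Policy evaluation is the task of estimating the return of a fixed policy in a Markov decision process. When there are many states, it is commonly done by TD learning (Sutton, 1988) with a linear approximation of the value function. A constraint or penalty is often placed on the parameters. An $\ell_1$ penalty, for example, gives Lasso-TD (Kolter & Ng, 2009; Ghavamzadeh et al., 2011).

Sampled TD updates remain noisy at the solution, so plain TD converges sublinearly. In convex optimization, SVRG (Johnson & Zhang, 2013) removes this noise and minimizes a sum of $N$ functions with condition number $\kappa$ at cost $N+\kappa$ per halving of the error. Acceleration lowers the cost to $N+\sqrt{N\kappa}$ (Defazio, 2016; Allen-Zhu, 2017). For linear regression, Agarwal et al. (2020) lower it to $\tilde{\mathcal O}(N+\sqrt{d\kappa})$.

Variance reduction for TD has been studied both online and on a fixed dataset. Online, Li, Lan & Pananjady (2021) combine it with operator extrapolation and obtain instance-optimal statistical error. On a fixed dataset, which is our setting, Du et al. (2017) and Peng et al. (2020) apply SVRG to a saddle-point reformulation, and Luo et al. (2019) apply Point-SAGA to it. Mustafin, Olshevsky & Paschalidis (2024) use the gradient splitting view of Liu & Olshevsky (2021) to prove that TD-SVRG matches the unaccelerated convex rate. Theirs is the best bound in terms of $N$ and $\lambda$ that we know of.

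### 1.1 Motivation and Contribution

The TD matrix is not symmetric, so the accelerated convex methods do not apply to it. Accelerated methods for general monotone operators do apply, but their cost remains linear in $1/\lambda$. Direct methods such as LSTD (Bradtke & Barto, 1996) avoid $\lambda$, but they store a $d\times d$ matrix and solve only linear equations. We ask whether a square-root dependence on $1/\lambda$ is possible with the resources of TD-SVRG: random access to the data, vector operations, and about $d$ words of memory. Table 1 summarizes the answer.

**Table 1.** Vector operations per halving of the error. Here $\nu=1$ for a balanced dataset, and $\nu\le1+1/(N\lambda)$ in general.

| Method | Cost | Working memory | Convex regularizer |
|---|---|---|---|
| Variance-reduced extragradient (Alacaoglu & Malitsky, 2022) | $\tilde{\mathcal O}(N+\sqrt N/\lambda)$ | $\mathcal O(d)$ | yes |
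| TD-SVRG, balanced | $\mathcal O(N+1/\lambda)$ | $\mathcal O(d)$ | not analyzed |
| TD-SVRG, unbalanced | $\mathcal O(N+1/\lambda+1/(N\lambda^2))$ | $\mathcal O(d)$ | not analyzed |
| **Theorem 5.1** | $\mathcal O((N+\sqrt{N/\lambda})\log^2(2\nu))$ | $\mathcal O(N)$ | yes |
| **Theorem 5.2** | $\tilde{\mathcal O}(N+\sqrt{d/\lambda})$ | $\tilde{\mathcal O}(d)$ | yes |

The contributions are as follows.

- We write the TD matrix, up to a rank-one boundary term, as a sum of $\mathcal O(N)$ monotone matrices of rank at most two. Each is read from at most three feature vectors. This gives the accelerated convex rate, with no logarithmic loss on balanced data.
- We give a multirate method that replaces $N$ by $d$ under the square root and uses nearly linear memory. Its cost is nearly linear in $N$ whenever $\lambda\ge d/N^2$. TD-SVRG needs $\lambda$ to be of order at least $1/N$ for this.
- Both methods accept any convex regularizer through its proximal map.
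- We prove that the $1/\lambda$ term of TD-SVRG cannot be removed by adding momentum or changing step sizes.

## 2 Problem formulation

The dataset is a trajectory $s_1,\dots,s_{N+1}$ with rewards $r_1,\dots,r_N$ and features $\phi_t=\phi(s_t)\in\mathbb R^d$. We assume nothing about how it was generated. For a discount factor $\gamma\in[0,1]$, let

$$A=\frac1N\sum_{t=1}^N\phi_t(\phi_t-\gamma\phi_{t+1})^T,\qquad b=\frac1N\sum_{t=1}^Nr_t\phi_t .$$

**Assumption 2.1 (Positive definiteness).** A number $\lambda>0$ with $(A+A^T)/2\succeq\lambda I$ is known.

**Assumption 2.2 (Bounded features).** $\|\phi_t\|\le1$ for every $t$.

The TD-SVRG theorem needs the same conditions, since its epoch length is proportional to $1/\lambda$. They imply $d\le N$ and $d\lambda\le\operatorname{tr}A\le2$.

Let $\psi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be closed, proper and convex. We seek the point $\theta^*$ with

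$$b\in A\theta^*+\partial\psi(\theta^*).$$

It exists and is unique by strong monotonicity. The choice $\psi=0$ is the problem of Mustafin et al. (2024). An indicator function gives projected TD, and a multiple of $\|\cdot\|_1$ gives Lasso-TD. We use their error measure

$$f(\theta)=(\theta-\theta^*)^TA(\theta-\theta^*).$$

A *vector operation* is one read of a data point, $\mathcal O(d)$ exact arithmetic operations or scalar random draws, or one evaluation of $\operatorname{prox}_{\alpha\psi}$. A TD-SVRG update costs $\Theta(1)$ vector operations. Working memory excludes the read-only dataset and the internals of the proximal map. For a failure probability $\delta\in(0,1)$ we set $\mathcal L=\log(8N/(\lambda\delta))$, and $\tilde{\mathcal O}$ hides a fixed power of $\mathcal L$. All hidden constants are absolute.

The dataset is *balanced* if $\phi_{N+1}=\phi_1$. Put $u=0$ in that case and $u=\phi_{N+1}/\sqrt N$ otherwise. Define

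$$\bar A=A+uu^T,\qquad S=(\bar A+\bar A^T)/2\succeq\lambda I,\qquad \nu=1+\|u\|^2/\lambda .$$

Episodic data, concatenated through a terminal state with zero features and ending there, also has $u=0$.

A matrix $R$ is *monotone* if $\|x\|_R^2:=x^TRx\ge0$ for all $x$. We will meet several problems of the form

$$\text{find }x^*\text{ with }\quad c\in Rx^*+\partial\psi(x^*).\tag{1}$$

An *epoch for $R$* is a randomized procedure that, given any $c$, $\psi$ and starting point $x_0$, returns $x\in\operatorname{dom}\psi$ with

$$\mathbb E\|x-x^*\|_R^2\le\tfrac12\|x_0-x^*\|_R^2 .$$

Replacing $c$ by $c-Rx_0$ and $\psi$ by $\psi(x_0+\cdot)$ costs one product with $R$. We therefore describe every epoch with $x_0=0$.

## 3 The algorithms

### 3.1 Triangulating the trajectory

Let $J$ be the smallest integer with $2^J\ge N+2$. Set $v_t=\sqrt{\gamma/(2N)}\,\phi_t$ for $1\le t\le N+1$. For the remaining $t\in\{0,\dots,2^J\}$, set $v_t=v_1$ if the dataset is balanced and $v_t=0$ otherwise. Then $v_0,\dots,v_{2^J}$ is a closed polygon.

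We define components $R_i$, indexed by disjoint sets $I_0,\dots,I_J$ called *levels*.

**Level 0** has one component for each of the $2N+3$ vectors

$$\sqrt{(1-\gamma)/N}\,\phi_t\ \ (1\le t\le N),\qquad\sqrt{1-\gamma}\,u,\qquad v_{t+1}-v_t\ \ (0\le t\le N+1).$$

Here $B_i$ is the vector written as a row, and $R_i=B_i^TB_i$.

**Level $j\ge1$** has one component for each triangle

$$(v,v',v'')=(v_{k2^j},\,v_{(k+1/2)2^j},\,v_{(k+1)2^j}),\qquad0\le k<2^{J-j}.$$

It is given by

$$B_i=\begin{pmatrix}(v'-v)^T\\(v''-v')^T\end{pmatrix},\qquad R_i=B_i^T\Omega B_i,\qquad\Omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

Write $A_j=\sum_{i\in I_j}R_i$ and $D_j=\sum_{i\in I_j}B_i^TB_i$. None of these matrices is stored. Each $B_i$ is rebuilt from the data in $\mathcal O(1)$ vector operations when needed.

### 3.2 A single-rate method

Algorithm 1 solves (1) for a sum $R=\sum_{i=1}^nR_i$ of monotone matrices. It is a variant of Point-SAGA (Defazio, 2016), with a proximal step and nonuniform sampling as in Condat, Gasanov & Richtárik (2025). We damp the table update and average the iterates so that the error contracts in the norm $\|\cdot\|_R$.

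> **Algorithm 1.** Parameters: probabilities $p_i$, step size $\alpha$, length $M$.
>
> Set $x_0=0$ and $y_i=0$ for all $i$. For $k=0,\dots,M-1$:
>
> 1. Set $z_k=\operatorname{prox}_{\alpha\psi}\big(x_k+\alpha(c-\sum_iy_i)\big)$.
> 2. Draw $i=i_k$ from $p$ and set $x_{k+1}=(I+\frac{\alpha}{p_i}R_i)^{-1}(z_k+\frac\alpha{p_i}y_i)$.
> 3. Replace $y_i$ by $\frac12(y_i+R_ix_{k+1})$.
>
> Return $\bar z=\frac1M\sum_kz_k$.

Every component we use has the form $B_i^TW_iB_i$, where $B_i$ has at most two rows. Step 2 therefore reduces to a system of size at most two, and $y_i$ can be stored as two coefficients. We keep $\sum_iy_i$ up to date and sample from an alias table. The algorithm then takes $\mathcal O(n+M)$ vector operations and $\mathcal O(n+d)$ words.

### 3.3 A multirate method

The second method uses each level at its own rate. Set

$$\ell=\lceil\log_2(N/d)\rceil,\qquad h_j=2^{\ell-j},\qquad\sigma=2^\ell\lambda,\qquad T=74(J+1)2^\ell .$$

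Levels $j\le\ell$ are *fine*, and the others are *coarse*. For each fine level, a preprocessing stage (Lemma 4.3) supplies a sum $Q_j$ of $\tilde{\mathcal O}(d)$ positive semidefinite rank-one terms with

$$D_j\preceq Q_j\preceq3(D_j+\lambda I).\tag{2}$$

The method generates $x_1,\dots,x_T$. At step $t$ it replaces $A_jx_t$ by a surrogate $G_{j,t}$.

**Fine levels.** Fix $j\le\ell$ and cut $\{1,\dots,T\}$ into consecutive blocks of length $h=h_j$. Let $a_k$ be the mean of $x_t$ over block $k$, and set $a_0=a_{-1}=\zeta_1=0$. For $t$ in block $k$, put

$$w_t=\frac{hw_t^-+x_t-\zeta_k}{h+1},\qquad G_{j,t}=A_j(2a_{k-1}-a_{k-2})+12\,Q_jw_t .\tag{3}$$

Here $w_t^-=0$ at the first step of a block, and $w_t^-=w_{t-1}$ otherwise. At the end of the block, set $\zeta_{k+1}=\zeta_k+\bar w_k$, where $\bar w_k$ is the block mean of $w_t$. Each block needs only one product with $A_j$.

**Coarse levels.** For $j>\ell$ and $i\in I_j$, set $y_{i,0}=0\in\mathbb R^2$ and

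$$y_{i,t}=(h_jI-\Omega)^{-1}(h_jy_{i,t-1}+B_ix_t),\qquad G_{j,t}=\sum_{i\in I_j}B_i^Ty_{i,t}.\tag{4}$$

Given the past, each surrogate is an affine function $G_{j,t}(x_t)$ of the new iterate.

> **Algorithm 2.** Parameter: number of inner epochs $m'$.
>
> Set $x_0=0$. For $t=1,\dots,T$:
>
> 1. Obtain $x_t$ by running $m'$ epochs of Algorithm 1, starting from $0$, on the problem
> $$c\in\sigma(x-x_{t-1})+\sum_{j=0}^JG_{j,t}(x)+\partial\psi(x).\tag{5}$$
> 2. Update the variables in (3) and (4) with this $x_t$.
>
> Return $\bar x=\frac1T\sum_tx_t$.

At every step, (5) has the form (1) with the same matrix

$$H=\sigma I+\sum_{j\le\ell}\frac{12}{h_j+1}Q_j+\sum_{j>\ell}\sum_{i\in I_j}B_i^T(h_jI-\Omega)^{-1}B_i .\tag{6}$$

Appendix F specifies the parameters of the inner epochs and shows that $m'=\mathcal O(\mathcal L)$ suffices.

## 4 Outline of the Analysis

Gradient splitting describes the symmetric part of the TD matrix as a weighted sum of the feature covariance and a Dirichlet form (Liu & Olshevsky, 2021). Our starting point is that the skew part is the signed area of the polygon $(v_t)$. We cut this area into dyadic triangles, as in Lévy's (1940) construction of stochastic area. Relative to $S$, level $j$ can have size $2^j$, but it contains only $\mathcal O(N/2^j)$ triangles.

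**Lemma 4.1.** *We have $A_0=D_0=S$ and $\bar A=\sum_{j=0}^JA_j$, and every $R_i$ is monotone. For all $j$ and all $i\in I_j$,*

$$|I_j|\le\frac{5N}{2^j},\qquad\|B_i\|_F^2\le\frac4N,\qquad\operatorname{tr}D_j\le\frac{20}{2^j},\qquad D_j\preceq2^jS,$$

*and $|x^TA_jy|\le\|x\|_{D_j}\|y\|_{D_j}$ for all $x,y$.*

*Proof.* See Appendix A. ∎

The matrix of a single transition is generally not monotone. The new components are, which allows the implicit steps of Algorithm 1 to be long.

**Lemma 4.2.** *Let $R=\sum_{i=1}^nR_i$ satisfy $x^TRx\ge\mu\|x\|^2$ with $\mu>0$. Suppose that for all $x$ and $i$,*

$$0\le x^TR_ix\le\Lambda^2p_i^2\|x\|^2,\qquad\sum_i\frac{\|R_ix\|^2}{p_i^2}\le\Lambda^2x^TRx.\tag{7}$$

*Then Algorithm 1 with $\alpha=1/(\Lambda\sqrt\mu)$ and $M=\lceil18\Lambda/\sqrt\mu\rceil$ is an epoch for $R$.*

*In particular, suppose $\|R_ix\|^2\le L_i\,x^TR_ix$ for all $x$ and $i$, with $L_i>0$. Then (7) holds with $p_i=\sqrt{L_i}/\Lambda$ and $\Lambda=\sum_i\sqrt{L_i}\le(n\sum_iL_i)^{1/2}$.*

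*Proof.* See Appendix B. ∎

The matrices $Q_j$ come from leverage score sampling (Spielman & Srivastava, 2011) with a decreasing ridge (Li, Miller & Peng, 2013; Agarwal et al., 2020). This construction is known. We include a proof to verify the memory bound.

**Lemma 4.3.** *With $\tilde{\mathcal O}(N+\sqrt{d/\lambda})$ vector operations and $\tilde{\mathcal O}(d)$ words, one can construct $Q_0,\dots,Q_\ell$ that satisfy (2) with probability at least $1-\delta$. Each $Q_j$ is $2\lambda I$ plus a nonnegative combination of $\mathcal O(d\mathcal L)$ matrices $aa^T$, where $a^T$ is a row of some $B_i$ with $i\in I_j$.*

*Proof.* See Appendix C. ∎

The next lemma is the main step for Algorithm 2. Over a whole run, a surrogate gives as much progress as the true matrix would at the average iterate, up to a loss that does not grow with $T$.

**Lemma 4.4.** *Assume (2). For arbitrary vectors $x_1,\dots,x_T$ with mean $\bar x$, every vector $x^*$, and every level $j$,*

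$$\sum_{t=1}^T\langle G_{j,t}-A_jx^*,x_t-x^*\rangle\ge T\|\bar x-x^*\|_{A_j}^2-36\cdot2^\ell\|x^*\|_S^2 .$$

*Proof.* See Appendix D. ∎

The extrapolation in (3) is that of the forward-reflected method (Malitsky & Tam, 2020). Evaluating operators at different rates is the idea behind sliding methods (Lan & Ouyang, 2021; Kovalev & Borodich, 2024), which use nested loops. Here each level has its own metric $Q_j$, and Lemma 4.4 treats it separately from the others. The losses of the levels therefore add rather than multiply.

Finally, the boundary term $uu^T$ is removed by a one-dimensional search.

**Lemma 4.5.** *An epoch for $A$ can be built from $\mathcal O(\log^2(2\nu))$ epochs for $\bar A$, with $\mathcal O(d)$ additional words.*

*Proof.* See Appendix E. ∎

## 5 Main results

We give two upper bounds and one lower bound. In the upper bounds, $\theta_m$ denotes the result of $m$ successive epochs for $A$, started from $\theta_0$. If $u=0$, each epoch is one run of the named algorithm. Otherwise it is the procedure of Lemma 4.5 built on that algorithm.

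### 5.1 The accelerated rate

**Theorem 5.1.** *Suppose Assumptions 2.1 and 2.2 hold, and let $\psi$ be closed, proper and convex. Use Algorithm 1 on the components of Section 3.1 with*

$$p_i\propto(3/2)^j\ \ (i\in I_j),\qquad\alpha=\frac1{120\sqrt{N\lambda}},\qquad M=\big\lceil2160\sqrt{N/\lambda}\big\rceil .$$

*Then $\mathbb Ef(\theta_m)\le2^{-m}f(\theta_0)$. Each epoch costs $\mathcal O((N+\sqrt{N/\lambda})\log^2(2\nu))$ vector operations, and the working memory is $\mathcal O(N)$.*

*Proof.* By Lemma 4.1, the weights $(3/2)^j$ of all components sum to at most $5N\sum_j(3/4)^j\le20N$. Hence $p_i\ge(3/2)^j/(20N)$ for $i\in I_j$. Since $\|R_ix\|^2\le(4/N)\|B_ix\|^2$,

$$\sum_i\frac{\|R_ix\|^2}{p_i^2}\le1600N\sum_j(4/9)^j\|x\|_{D_j}^2\le1600N\sum_j(8/9)^j\|x\|_S^2\le14400N\|x\|_S^2 .$$

Take $\Lambda=120\sqrt N$. Then also $\Lambda^2p_i^2\ge36/N\ge\|R_i\|$, so (7) holds. Apply Lemma 4.2 with $R=\bar A$ and $\mu=\lambda$, and then Lemma 4.5. ∎

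To compare with TD-SVRG, put $\tau=1/(N\lambda)$. On balanced data, the cost per epoch falls from $N(1+\tau)$ to $N(1+\sqrt\tau)$. On unbalanced data, it falls from $N(1+\tau+\tau^2)$ to $N(1+\sqrt\tau)\log^2(2+2\tau)$. The order is never worse, and it is polynomially better for large $\tau$.

### 5.2 A faster rate with nearly linear memory

**Theorem 5.2.** *Suppose Assumptions 2.1 and 2.2 hold, and let $\psi$ be closed, proper and convex. Run the preprocessing of Lemma 4.3 once, and then use Algorithm 2 with $m'=\lceil C\mathcal L\rceil$ for a sufficiently large absolute constant $C$. With probability at least $1-\delta$ over the preprocessing,*

$$\mathbb Ef(\theta_m)\le2^{-m}f(\theta_0)\qquad\text{for all }m,$$

*where the expectation is over the later random choices. In particular, relative accuracy $\epsilon\le1/2$ is reached with*

$$\tilde{\mathcal O}\Big(\big(N+\sqrt{d/\lambda}\big)\log(1/\epsilon)\Big)$$

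*vector operations and $\tilde{\mathcal O}(d)$ words of working memory. These bounds include the preprocessing and hold for balanced and unbalanced datasets.*

*Proof.* See Appendix F. ∎

Since $d\le\min(N,2/\lambda)$, this cost is never larger than any other entry of Table 1, up to logarithmic factors.

The bound can also remove the dependence on the horizon. Let $\lambda_C$ be the smallest eigenvalue of $\frac1N\sum_t\phi_t\phi_t^T$. On balanced data with $\gamma<1$, we may take $\lambda=(1-\gamma)\lambda_C$. If $N\ge d/(1-\gamma)$, an epoch then costs $\tilde{\mathcal O}(N+\sqrt{N/\lambda_C})$. With the same $\lambda$, the TD-SVRG bound is $N+1/((1-\gamma)\lambda_C)$.

### 5.3 Uniform transition sampling cannot be accelerated

A *uniform span method* maintains a linear space, initially $\operatorname{span}\{b\}$, and outputs one of its elements. It may take two kinds of step.

- At cost $1$, it draws a fresh uniform $t\in\{1,\dots,N\}$. It adjoins the vectors $\phi_k\phi_{k'}^Tx$ for all $k,k'\in\{t,t+1\}$ and all $x$ in the current space, together with $r_t\phi_t$.
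- At cost $N$, it does this for all $t$ simultaneously.

When started at zero, TD-SVRG and the primal-dual SVRG of Du et al. (2017) belong to this class. So do their variants with momentum, extrapolation or adaptive step sizes.

**Proposition 5.3.** *Let $\gamma\in[1/2,1)$, $\epsilon\in(0,1/12)$ and $\gamma^{2N}\le\epsilon$. There is a balanced dataset with $\lambda=(1-\gamma)/N$ and $\psi=0$ with the following property. Every uniform span method of total cost at most $K$ that achieves $\mathbb Ef(\theta)\le\epsilon f(0)$ has*

$$K\ge\frac1{8\lambda}\log\frac1{12\epsilon}.$$

*Proof.* See Appendix G. ∎

The proof combines a chain construction, like the one Li, Lan & Pananjady (2021) use for exact TD updates, with a sampling argument in the style of Lan & Zhou (2018). On this dataset, the bound of Theorem 5.1 is smaller by a factor of order $(1-\gamma)^{-1/2}$. The proposition concerns this access pattern only and is not a lower bound for arbitrary algorithms.

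## 6 Conclusions

The time order of a trajectory allows TD learning to be accelerated. Using it reduces the finite-sample complexity from $N+1/\lambda$ to $\tilde{\mathcal O}(N+\sqrt{d/\lambda})$, with nearly the memory of TD-SVRG and with any convex regularizer. The results are theoretical: the constants have not been optimized, and we report no experiments. We also do not prove that $\sqrt{d/\lambda}$ is optimal among methods with nearly linear memory.

## References

- N. Agarwal, S. Kakade, R. Kidambi, Y. T. Lee, P. Netrapalli, A. Sidford. Leverage score sampling for faster accelerated regression and ERM. *ALT*, 2020. arXiv:1711.08426.
- A. Alacaoglu, Y. Malitsky. Stochastic variance reduction for variational inequality methods. *COLT*, 2022.
- Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. *STOC*, 2017.
- S. Bradtke, A. Barto. Linear least-squares algorithms for temporal difference learning. *Machine Learning*, 1996.
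- L. Condat, E. Gasanov, P. Richtárik. The stochastic multi-proximal method for nonsmooth optimization. arXiv:2505.12409, 2025.
- A. Defazio. A simple practical accelerated method for finite sums. *NeurIPS*, 2016.
- S. Du, J. Chen, L. Li, L. Xiao, D. Zhou. Stochastic variance reduction methods for policy evaluation. *ICML*, 2017.
- M. Ghavamzadeh, A. Lazaric, R. Munos, M. Hoffman. Finite-sample analysis of Lasso-TD. *ICML*, 2011.
- R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.
- J. Z. Kolter, A. Ng. Regularization and feature selection in least-squares temporal difference learning. *ICML*, 2009.
- D. Kovalev, E. Borodich. On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms. arXiv:2411.14601, 2024.
- G. Lan, Y. Ouyang. Mirror-prox sliding methods for solving a class of monotone variational inequalities. arXiv:2111.00996, 2021.
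- G. Lan, Y. Zhou. An optimal randomized incremental gradient method. *Mathematical Programming*, 2018.
- P. Lévy. Le mouvement brownien plan. *American Journal of Mathematics*, 1940.
- M. Li, G. Miller, R. Peng. Iterative row sampling. *FOCS*, 2013.
- T. Li, G. Lan, A. Pananjady. Accelerated and instance-optimal policy evaluation with linear function approximation. arXiv:2112.13109, 2021.
- R. Liu, A. Olshevsky. Temporal difference learning as gradient splitting. *ICML*, 2021.
- L. Luo, C. Chen, Y. Li, G. Xie, Z. Zhang. A stochastic proximal point algorithm for saddle-point problems. arXiv:1909.06946, 2019.
- Y. Malitsky, M. Tam. A forward-backward splitting method for monotone inclusions without cocoercivity. *SIAM Journal on Optimization*, 2020.
- A. Mustafin, A. Olshevsky, I. Ch. Paschalidis. Closing the gap between SVRG and TD-SVRG with gradient splitting. *TMLR*, 2024. arXiv:2211.16237.
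- Z. Peng, A. Touati, P. Vincent, D. Precup. SVRG for policy evaluation with fewer gradient evaluations. *IJCAI*, 2020.
- D. Spielman, N. Srivastava. Graph sparsification by effective resistances. *SIAM Journal on Computing*, 2011.
- R. Sutton. Learning to predict by the methods of temporal differences. *Machine Learning*, 1988.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

## Appendix A. Proof of Lemma 4.1

**Step A.1: the symmetric part.** Let $C=\frac1N\sum_{t=1}^N\phi_t\phi_t^T$ and $E=\sum_{t=0}^{N+1}(v_{t+1}-v_t)(v_{t+1}-v_t)^T$. All later edges of the polygon are zero. Expanding the squares gives

$$\frac{A+A^T}2=(1-\gamma)C+\sum_{t=1}^N(v_{t+1}-v_t)(v_{t+1}-v_t)^T+v_1v_1^T-v_{N+1}v_{N+1}^T .$$

In the balanced case, the right side is $(1-\gamma)C+E$. Otherwise it is $(1-\gamma)C+E-2v_{N+1}v_{N+1}^T$, and $2v_{N+1}v_{N+1}^T=\gamma uu^T$. In both cases,

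$$S=(1-\gamma)(C+uu^T)+E=A_0=D_0 .$$

In particular, $E\preceq S$.

**Step A.2: the skew part.** Write $x\wedge y=xy^T-yx^T$ and

$$K_j=\sum_{0\le k<2^{J-j}}v_{(k+1)2^j}\wedge v_{k2^j}.$$

Each edge added to close the polygon has either equal endpoints or a zero endpoint. Hence $K_0=\sum_{t=1}^Nv_{t+1}\wedge v_t=(\bar A-\bar A^T)/2$. Also $K_J=0$, because $v_{2^J}=v_0$.

For a triangle $(v,v',v'')$,

$$B_i^T\Omega B_i=(v''-v')\wedge(v'-v)=v'\wedge v+v''\wedge v'-v''\wedge v .$$

Thus $A_j=K_{j-1}-K_j$ for $j\ge1$, and these matrices sum to $K_0$. Every component is positive semidefinite or skew, so it is monotone.

**Step A.3: the bounds.** The bound on $|I_j|$ follows from $2N+3\le5N$ and $2^J\le4N$. Every row of every $B_i$ has squared norm at most $2/N$. This gives the bounds on $\|B_i\|_F^2$ and $\operatorname{tr}D_j$.

For $j\ge1$, the rows at level $j$ are sums over disjoint groups of $2^{j-1}$ consecutive edges. Cauchy–Schwarz gives $D_j\preceq2^{j-1}E\preceq2^jS$. Finally,

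$$|x^TA_jy|\le\sum_{i\in I_j}\|B_ix\|\|B_iy\|\le\|x\|_{D_j}\|y\|_{D_j}.\qquad∎$$

## Appendix B. Proof of Lemma 4.2

At the start of iteration $k$, let $\tilde y_{i,k}=y_i-R_ix^*$. Let $e_{i,k}$ be the value that $x_{k+1}-x^*$ takes if index $i$ is drawn, and let $\xi_{i,k}=R_ie_{i,k}-\tilde y_{i,k}$. All of these vectors are determined before the draw. The update rules give

$$e_{i,k}+\frac\alpha{p_i}R_ie_{i,k}=z_k-x^*+\frac\alpha{p_i}\tilde y_{i,k},\qquad\tilde y_{i,k+1}-\tilde y_{i,k}=\tfrac12\mathbf 1_{\{i_k=i\}}\xi_{i,k}.\tag{8}$$

Define

$$U_k=\sum_i\frac{\|\tilde y_{i,k}\|^2}{p_i^2},\qquad P_k=\|x_k-x^*\|^2+2\alpha^2U_k .$$

By (7) and the choice of $\alpha$, we have $P_0\le3\|x^*\|_R^2/\mu$.

**Step B.1: one iteration.** The vector $(x_k-z_k)/\alpha+c-\sum_iy_i$ lies in $\partial\psi(z_k)$, and $c-Rx^*$ lies in $\partial\psi(x^*)$. Monotonicity of $\partial\psi$ gives

$$2\alpha\Big\langle\sum_i\tilde y_{i,k},z_k-x^*\Big\rangle\le2\langle x_k-z_k,z_k-x^*\rangle\le\|x_k-x^*\|^2-\|z_k-x^*\|^2 .$$

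Square the first identity in (8), average over $i\sim p$, and use this inequality. Writing $\mathbb E_k$ for the expectation over $i_k$, we get

$$\mathbb E_k\|x_{k+1}-x^*\|^2+2\alpha\sum_i\|e_{i,k}\|_{R_i}^2+\alpha^2\sum_i\frac{\|R_ie_{i,k}\|^2}{p_i}\le\|x_k-x^*\|^2+\alpha^2\sum_i\frac{\|\tilde y_{i,k}\|^2}{p_i}.$$

By the parallelogram identity,

$$\mathbb E_kU_{k+1}-U_k=\sum_i\frac1{p_i}\Big(\tfrac12\|R_ie_{i,k}\|^2-\tfrac12\|\tilde y_{i,k}\|^2-\tfrac14\|\xi_{i,k}\|^2\Big).$$

Adding $2\alpha^2$ times this identity to the previous inequality yields

$$\mathbb E_kP_{k+1}+2\alpha\sum_i\|e_{i,k}\|_{R_i}^2+\frac{\alpha^2}2\sum_i\frac{\|\xi_{i,k}\|^2}{p_i}\le P_k .$$

**Step B.2: the whole run.** Summing over $k$ gives

$$\mathbb E\sum_{k,i}\|e_{i,k}\|_{R_i}^2\le\frac{P_0}{2\alpha},\qquad\mathbb E\sum_{k,i}\frac{\|\xi_{i,k}\|^2}{p_i}\le\frac{2P_0}{\alpha^2},\qquad\max(U_0,\mathbb EU_M)\le\frac{P_0}{2\alpha^2}.$$

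By the second identity in (8),

$$\sum_k\xi_{i,k}=\frac2{p_i}\tilde y_{i,M}-\frac2{p_i}\tilde y_{i,0}-\sum_k\Big(\frac{\mathbf 1_{\{i_k=i\}}}{p_i}-1\Big)\xi_{i,k}.$$

The last sum is a martingale with second moment at most $\sum_k\mathbb E\|\xi_{i,k}\|^2/p_i$. Therefore

$$\mathbb E\sum_i\Big\|\sum_k\xi_{i,k}\Big\|^2\le3\Big(4\mathbb EU_M+4U_0+\frac{2P_0}{\alpha^2}\Big)\le\frac{18P_0}{\alpha^2}.$$

**Step B.3: the output.** For every $i$, (8) gives

$$\bar z-x^*=\frac1M\sum_ke_{i,k}+\frac\alpha{p_iM}\sum_k\xi_{i,k}.$$

Take the squared $R_i$-seminorm, sum over $i$, and use the first part of (7). This gives

$$\mathbb E\|\bar z-x^*\|_R^2\le\frac2M\cdot\frac{P_0}{2\alpha}+\frac{2\alpha^2\Lambda^2}{M^2}\cdot\frac{18P_0}{\alpha^2}\le\Big(\frac{3\Lambda}{M\sqrt\mu}+\frac{108\Lambda^2}{M^2\mu}\Big)\|x^*\|_R^2 .$$

The factor in parentheses is at most $\frac16+\frac13=\frac12$.

For the last claim of the lemma, note that $x^TR_ix\le\|x\|\|R_ix\|\le\|x\|(L_ix^TR_ix)^{1/2}$, so $x^TR_ix\le L_i\|x\|^2$. Both parts of (7) now follow from $L_i=\Lambda^2p_i^2$. ∎

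## Appendix C. Proof of Lemma 4.3

We use the following case of the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). If $X_i$ are independent, centered, symmetric $d\times d$ matrices with $\|X_i\|\le\rho$ and $\|\sum_i\mathbb EX_i^2\|\le\rho$, then

$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge\tfrac12\Big)\le2d\,e^{-3/(28\rho)} .$$

In this appendix, *with high probability* means with probability at least $1-e^{-C\mathcal L}$. The constant $C$ can be made as large as needed by increasing the other constants.

Fix a level and write $D=D_j=\sum_ia_ia_i^T$. There are $\mathcal O(N)$ terms, and $\operatorname{tr}D\le20$. Let $\mu_k=2^k\lambda$. For $k$ decreasing from $\lceil\log_2(20/\lambda)\rceil$ to $0$, we construct a matrix $H_k$, equal to $\mu_kI$ plus $\mathcal O(d\mathcal L)$ reweighted terms of $D$, such that

$$\tfrac12(D+\mu_kI)\preceq H_k\preceq\tfrac32(D+\mu_kI).\tag{9}$$

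For the first value of $k$, the matrix $H_k=\mu_kI$ works. At the end we take $Q_j=2H_0$.

Suppose that $H'=H_{k+1}$ has been built, and put $F=D+\mu_kI$. Then $\frac12F\preceq H'\preceq3F$. The scores $\tau_i=a_i^TF^{-1}a_i$ sum to at most $d$.

**Step C.1: estimating the scores.** Count the identity as $d$ rank-one terms, so that $H'$ has $\mathcal O(d\mathcal L)$ such terms. Apply Lemma 4.2 with $\psi=0$, $\mu=\mu_{k+1}$, and $L_i$ equal to the trace of the $i$-th term. Since $\operatorname{tr}H'\le\frac32(20+d\mu_{k+1})$, an epoch for $H'$ costs $\tilde{\mathcal O}(d+\sqrt{d/\lambda})$.

Draw $\Theta(\mathcal L)$ independent vectors $g\sim\mathcal N(0,H')$, as Gaussian combinations of the vectors that define $H'$. Let $z=H'^{-1}g$. Then $\mathbb E\|z\|_{H'}^2=d$ and $a_i^Tz\sim\mathcal N(0,\|a_i\|_{H'^{-1}}^2)$.

By Markov's inequality, $\mathcal O(\mathcal L)$ epochs per vector give approximations $\hat z$ with $\|\hat z-z\|_{H'}\le\frac14$, with high probability. By chi-square concentration, with high probability, the root mean square of the numbers $a_i^Tz$ is between $\frac12$ and $\frac32$ times $\|a_i\|_{H'^{-1}}$ for every $i$. The root mean square of the numbers $a_i^T\hat z$ is then between $\frac14$ and $\frac74$ times $\|a_i\|_{H'^{-1}}$. Let $\hat\tau_i$ be $48$ times its square. It satisfies $\tau_i\le\hat\tau_i\le294\tau_i$.

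**Step C.2: sampling.** Scan the nonzero terms once, computing each $\hat\tau_i$ when it is needed. Keep term $i$ independently with probability $\pi_i=\min(1,C'\mathcal L\hat\tau_i)$, and give it weight $1/\pi_i$. Put

$$X_i=\Big(\frac{\mathbf 1_{\{i\text{ kept}\}}}{\pi_i}-1\Big)F^{-1/2}a_ia_i^TF^{-1/2},\qquad\rho=\frac1{C'\mathcal L}.$$

Then $\|X_i\|\le\rho$ and $\sum_i\mathbb EX_i^2\preceq\rho F^{-1/2}DF^{-1/2}\preceq\rho I$. The Bernstein inequality gives (9) with high probability. By the scalar Chernoff bound, $\mathcal O(d\mathcal L)$ terms are kept with high probability. We stop and declare failure if this bound, or the trace bound used in Step C.1, is exceeded.

There are $\mathcal O(\mathcal L^2)$ stages over all levels, so a union bound gives failure probability at most $\delta$. Each stage costs $\tilde{\mathcal O}(N+\sqrt{d/\lambda})$. We store only $\mathcal O(\mathcal L)$ vectors, the table of Algorithm 1, and the indices and weights of the kept terms. ∎

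## Appendix D. Proof of Lemma 4.4

The first three steps treat a fine level. In them, $h=h_j$, there are $n=T/h$ blocks, and $|x|$ stands for $\|x\|_{Q_j}$.

**Step D.1: the term containing $Q_j$.** Let $\hat w_k$ be the last value of $w_t$ in block $k$, with $\hat w_0=0$. By (3), for $t$ in block $k$,

$$x_t-\zeta_k=h(w_t-w_t^-)+w_t .$$

Averaging over the block gives

$$a_k=\zeta_k+\hat w_k+\bar w_k=\zeta_{k+1}+\hat w_k .\tag{10}$$

Taking inner products with $Q_jw_t$ instead, and using $\sum_t|w_t|^2\ge h|\bar w_k|^2$, gives

$$\begin{aligned}\sum_{t\in\text{block }k}\langle Q_jw_t,x_t-x^*\rangle&\ge\frac h2|\hat w_k|^2+h|\bar w_k|^2+h\langle Q_j\bar w_k,\zeta_k-x^*\rangle\\&=\frac h2\Big(|\hat w_k|^2+|\bar w_k|^2+|\zeta_{k+1}-x^*|^2-|\zeta_k-x^*|^2\Big).\end{aligned}$$

Let $Y=\sum_{k=1}^n(|\hat w_k|^2+|\bar w_k|^2)$ and $Z=|\zeta_{n+1}-x^*|^2$. Summing over the blocks, we obtain

$$\sum_{t=1}^T\langle12Q_jw_t,x_t-x^*\rangle\ge6h\,(Y+Z-|x^*|^2).\tag{11}$$

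**Step D.2: the extrapolated term.** Put $e_k=a_k-x^*$ and $\Delta_k=a_k-a_{k-1}$, so that $\Delta_0=0$. We have $2a_{k-1}-a_{k-2}-x^*=e_k+\Delta_{k-1}-\Delta_k$. The rest of the sum in the lemma is therefore $h$ times

$$\sum_{k=1}^n\langle A_j(e_k+\Delta_{k-1}-\Delta_k),e_k\rangle=\sum_{k=1}^n\|e_k\|_{A_j}^2+\sum_{k=2}^n\langle A_j\Delta_{k-1},\Delta_k\rangle-\langle A_j\Delta_n,e_n\rangle .$$

Lemma 4.1 and (2) bound the absolute value of $\langle A_jx,y\rangle$ by $\frac12(|x|^2+|y|^2)$. Together with convexity, this shows that the last display is at least

$$n\|\bar x-x^*\|_{A_j}^2-\sum_{k=1}^n|\Delta_k|^2-\tfrac12|e_n|^2 .\tag{12}$$

**Step D.3: combining the two terms.** By (10), $\Delta_k=\bar w_k+\hat w_k-\hat w_{k-1}$ and $e_n=\zeta_{n+1}-x^*+\hat w_n$. Hence

$$\sum_k|\Delta_k|^2\le\Big(\big(\textstyle\sum_k|\bar w_k|^2\big)^{1/2}+2\big(\sum_k|\hat w_k|^2\big)^{1/2}\Big)^2\le5Y,\qquad\tfrac12|e_n|^2\le Y+Z .$$

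Adding $h$ times (12) to (11) leaves at least $T\|\bar x-x^*\|_{A_j}^2-6h|x^*|^2$. Since $Q_j\preceq3(2^j+1)S\preceq6\cdot2^jS$, we have $6h|x^*|^2\le36\cdot2^\ell\|x^*\|_S^2$. This proves the lemma for fine levels.

**Step D.4: a coarse level.** Let $i\in I_j$ and $y_i^*=\Omega B_ix^*$. Then $B_i^Ty_i^*=R_ix^*$ and $-\Omega y_i^*=B_ix^*$. By (4),

$$B_i(x_t-x^*)=h_j(y_{i,t}-y_{i,t-1})-\Omega(y_{i,t}-y_i^*).$$

Take the inner product with $y_{i,t}-y_i^*$ and sum over $t$. The term containing $\Omega$ vanishes, so

$$\sum_t\langle B_i^Ty_{i,t}-R_ix^*,x_t-x^*\rangle=h_j\sum_t\langle y_{i,t}-y_i^*,y_{i,t}-y_{i,t-1}\rangle\ge-\frac{h_j}2\|B_ix^*\|^2 .$$

The sum over $i\in I_j$ is at least $-\frac12h_j\|x^*\|_{D_j}^2\ge-2^{\ell-1}\|x^*\|_S^2$. Since $A_j$ is skew, $\|\bar x-x^*\|_{A_j}=0$, and the claim follows. ∎

## Appendix E. Proof of Lemma 4.5

Translate so that the starting point is $0$ and $c\in Ax^*+\partial\psi(x^*)$. Let $S_A=(A+A^T)/2$. From $uu^T\preceq(\nu-1)S_A$ we obtain

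$$S_A\preceq S\preceq\nu S_A,\qquad uu^T=S-S_A\preceq(1-1/\nu)S .$$

**Step E.1: a scalar equation.** For $\beta\in\mathbb R$, let $x(\beta)$ solve $c+\beta u\in\bar Ax+\partial\psi(x)$. Then $x^*=x(\beta^*)$ with $\beta^*=u^Tx^*$.

For $\beta>\beta'$, put $\Delta=x(\beta)-x(\beta')$. Monotonicity of $\partial\psi$ gives

$$\|\Delta\|_S^2\le(\beta-\beta')u^T\Delta\le(\beta-\beta')\sqrt{1-1/\nu}\,\|\Delta\|_S .$$

Thus $\|\Delta\|_S\le\beta-\beta'$ and $u^T\Delta\le(1-1/\nu)(\beta-\beta')$. The function $\chi(\beta)=\beta-u^Tx(\beta)$ therefore increases with slope at least $1/\nu$, and it vanishes at $\beta^*$. With $r=\|x^*\|_S$, we also have $|\beta^*|\le r$ and $\|x(\beta)\|_S\le2r+|\beta|$.

**Step E.2: inexact bisection.** Fix an integer $k$. Let $\hat x(\beta)$ denote the result of $2k$ fresh epochs for $\bar A$ on the problem defining $x(\beta)$, started from $0$. The procedure is as follows.

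1. Compute $\rho=\nu|u^T\hat x(0)|$ and start from the interval $[-\rho,\rho]$.
2. Bisect $k$ times. At a midpoint $\beta$, keep the left half if $\beta\ge u^T\hat x(\beta)$, and the right half otherwise.
3. Return $\hat x(\beta)$ for the midpoint $\beta$ of the last interval.

Let $\mathcal E$ be the largest $S$-norm error among these $k+2$ solves. Every computed value of $\chi$ is accurate to within $\mathcal E$. By the slope bound, every interval $[\beta_-,\beta_+]$ of the search, including the first, satisfies

$$\beta_--\nu\mathcal E\le\beta^*\le\beta_++\nu\mathcal E .$$

The output therefore has $S$-norm error at most $2^{-k}\rho+2\nu\mathcal E$.

**Step E.3: expectations.** We have $(\mathbb E\rho^2)^{1/2}\le4\nu r$. Each queried $\beta$ has $|\beta|\le\rho$, so each solve has root mean square error at most $2^{-k}\cdot6\nu r$. Hence $(\mathbb E\mathcal E^2)^{1/2}\le6\nu r\,2^{-k}\sqrt{k+2}$. Since $r^2\le\nu\|x^*\|_A^2$, the output $\hat x$ satisfies

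$$\mathbb E\|\hat x-x^*\|_A^2\le256\,\nu^5(k+2)4^{-k}\|x^*\|_A^2 .$$

Some $k=\mathcal O(\log(2\nu))$ makes the factor at most $\frac12$. The procedure uses $2k(k+2)$ epochs for $\bar A$. ∎

## Appendix F. Proof of Theorem 5.2

Fix matrices $Q_j$ that satisfy (2). By Lemmas 4.3 and 4.5, it suffices to show that Algorithm 2 is an epoch for $\bar A$ with cost $\tilde{\mathcal O}(N+\sqrt{d/\lambda})$ and memory $\tilde{\mathcal O}(d)$. Let $x^*$ solve (1) with $R=\bar A$.

**Step F.1: the inner epochs.** There are at most $5N/2^\ell\le5d$ coarse triangles. Counting the identity as $d$ rank-one terms, the matrix $H$ in (6) is thus a sum of $n=\tilde{\mathcal O}(d)$ components. We discard any that are zero.

Each positive semidefinite rank-one term satisfies the last hypothesis of Lemma 4.2, with $L_i$ equal to its trace. For a coarse triangle, put $y=(h_jI-\Omega)^{-1}B_ix$. Then $x^TB_i^Ty=h_j\|y\|^2$ and $\|B_i^Ty\|^2\le\|B_i\|_F^2\|y\|^2$, so we may take $L_i=\|B_i\|_F^2/h_j$. In particular, $x^THx\ge\sigma\|x\|^2$.

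We have $\operatorname{tr}D_j/h_j\le20\cdot2^{-\ell}$ for all $j$, and $\sum_{j\le\ell}1/h_j\le2$. Therefore

$$\sum_iL_i\le\sigma d+36\sum_{j\le\ell}\frac{\operatorname{tr}D_j+d\lambda}{h_j}+\sum_{j>\ell}\frac{\operatorname{tr}D_j}{h_j}=\mathcal O(\sigma d+J2^{-\ell}).$$

By Lemma 4.2 with $\mu=\sigma=2^\ell\lambda$, an epoch for $H$ costs

$$\mathcal O\Big(n+\big(n\textstyle\sum_iL_i/\sigma\big)^{1/2}\Big)=\tilde{\mathcal O}\big(d+2^{-\ell}\sqrt{d/\lambda}\big).\tag{13}$$

**Step F.2: the error of one inner solve.** Given $x_1,\dots,x_{t-1}$, define

$$F_t(x)=\sigma(x-x_{t-1})+\sum_j\big(G_{j,t}(x)-A_jx^*\big)=H(x-x^*)+F_t(x^*),$$

and let $X_t=\|x^*\|+\max_{s<t}\|x_s\|$.

We first bound $F_t(x^*)$. When $x^*$ is substituted for $x_t$, the vectors $a_{k-1}$, $a_{k-2}$, $\zeta_k$ and $\zeta_k+w_t$ in (3) are convex combinations of $0,x_1,\dots,x_{t-1},x^*$. In (4), the matrix $h_jI-\Omega$ is $\sqrt{1+h_j^2}$ times a rotation, so $\|y_{i,t}\|\le T\|B_i\|X_t$. The norms of $A_j$ and $Q_j$ are $\mathcal O(1)$. Hence there is a number $\Gamma\ge1$, depending only on $N$ and $\lambda$, with $\log\Gamma=\mathcal O(\mathcal L)$ and

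$$\|F_t(x^*)\|\le\Gamma X_t,\qquad\|H\|\le\Gamma,\qquad1/\sigma\le\Gamma .$$

Let $x^\circ$ be the exact solution of (5). Monotonicity of $\partial\psi$ gives $\langle F_t(x^\circ),x^\circ-x^*\rangle\le0$. It follows that

$$\|x^\circ-x^*\|\le\Gamma^2X_t,\qquad\|x^\circ\|\le2\Gamma^2X_t,\qquad\|F_t(x^\circ)\|\le2\Gamma^3X_t .$$

After $m'$ epochs, the error $\Delta=x_t-x^\circ$ satisfies

$$\mathbb E\big[\|\Delta\|^2\mid\text{past}\big]\le2^{-m'}\frac{\|H\|}\sigma\|x^\circ\|^2\le4\cdot2^{-m'}\Gamma^6X_t^2 .$$

Expanding around $x^\circ$ gives $\langle F_t(x_t),x_t-x^*\rangle\le3\Gamma^3X_t\|\Delta\|+\Gamma\|\Delta\|^2$. For $m'=\lceil C\mathcal L\rceil$ with $C$ large enough, we conclude that

$$\mathbb E\big[\langle F_t(x_t),x_t-x^*\rangle\mid\text{past}\big]\le10\,\Gamma^72^{-m'/2}X_t^2\le\frac{\sigma X_t^2}{4T^2}.$$

Let $V=\sum_{t=1}^T\|x_t-x_{t-1}\|^2$. Then $X_t^2\le2\|x^*\|^2+2TV$. Summing over $t$ gives

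$$\mathbb E\sum_t\langle F_t(x_t),x_t-x^*\rangle\le\frac\sigma2\|x^*\|^2+\frac\sigma2\mathbb EV .\tag{14}$$

These expectations are finite, because the algorithm makes finitely many draws from finite sets.

**Step F.3: contraction.** We have

$$\sigma\sum_t\langle x_t-x_{t-1},x_t-x^*\rangle\ge\frac\sigma2\big(V-\|x^*\|^2\big).$$

Lemma 4.4 holds for arbitrary sequences, so it applies to the computed iterates. Adding it over all $J+1$ levels gives

$$\sum_t\langle F_t(x_t),x_t-x^*\rangle\ge\frac\sigma2\big(V-\|x^*\|^2\big)+T\|\bar x-x^*\|_S^2-36(J+1)2^\ell\|x^*\|_S^2 .$$

Take expectations and compare with (14). The terms in $V$ cancel. Since $\sigma\|x^*\|^2\le2^\ell\|x^*\|_S^2$, we obtain

$$T\,\mathbb E\|\bar x-x^*\|_S^2\le37(J+1)2^\ell\|x^*\|_S^2=\frac T2\|x^*\|_S^2 .$$

Also $\bar x\in\operatorname{dom}\psi$ by convexity. Algorithm 2 is therefore an epoch for $\bar A$.

**Step F.4: cost and memory.** A fine level $j$ needs $T/h_j=74(J+1)2^j$ products with $A_j$, each costing $\mathcal O(N/2^j)$. Over all fine levels, this is $\mathcal O(J^2N)$.

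The remaining work at each step is $m'$ inner epochs, plus $\tilde{\mathcal O}(d)$ vector operations to apply the $Q_j$ and update the coarse triangles. By (13) and $2^\ell\le2N/d$, its total is

$$T\cdot\tilde{\mathcal O}\big(d+2^{-\ell}\sqrt{d/\lambda}\big)=\tilde{\mathcal O}\big(N+\sqrt{d/\lambda}\big).$$

The algorithm stores $\mathcal O(1)$ vectors per fine level and $\mathcal O(1)$ numbers per component of $H$. This is $\tilde{\mathcal O}(d)$ words. ∎

## Appendix G. Proof of Proposition 5.3

Take $d=N$. Let $\phi_1,\dots,\phi_N$ be the standard basis, and let $\phi_{N+1}=\phi_1$. Set $r_N=1$ and all other rewards to zero. The smallest eigenvalue of $(A+A^T)/2$ is $\lambda=(1-\gamma)/N$. With $V=1/(1-\gamma^N)$, the solution has coordinates $\theta^*_{N-i}=\gamma^iV$ for $0\le i<N$. Also $f(0)=V/N\le V^2/N$.

Arrange the coordinates on a cycle. The method's space is supported on an arc, which initially consists of coordinate $N$ alone. A sampled step lengthens the arc by at most one, and only if it draws one of the at most two transitions that cross its ends. A full step lengthens it by at most two. In both cases, the conditional expected growth is at most $2/N$ times the cost of the step. The final length $k$ therefore satisfies $\mathbb Ek\le1+2K/N$.

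A vector $\theta$ supported on $k$ coordinates has

$$f(\theta)\ge\lambda V^2\sum_{i=k}^{N-1}\gamma^{2i}\ge\tfrac12\big(\gamma^{2k}-\gamma^{2N}\big)f(0).$$

By Jensen's inequality and $\gamma^{2N}\le\epsilon$, the accuracy requirement forces $\gamma^{2+4K/N}\le3\epsilon$. Since $\gamma\ge\frac12$, we have $\gamma^2\ge\frac14$ and $\log(1/\gamma)\le2(1-\gamma)$. Hence

$$8\lambda K=\frac{8(1-\gamma)K}{N}\ge\log\frac1{12\epsilon}.\qquad∎$$
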